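# State elimination for multilinear PageRank: componentwise accuracy at a cost independent of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much work and precision are needed to compute every entry of the minimal nonnegative solution of the third-order multilinear PageRank equation $x=(1-\alpha)v+\alpha\mathcal Px^2$ with relative error $\varepsilon$. At $\alpha=1/2$, the subtraction-free Newton–GTH method can need exponentially many steps, and one rounding error can make a small entry wrong by an arbitrarily large factor. We give an elimination algorithm that works for all $\alpha\in(0,1)$ and all stochastic data in dimension $n$. In exact arithmetic it uses $O(n^5+n^3\log\log(1/\varepsilon))$ rational operations and comparisons, and at most $n-1$ square roots. No algorithm built from these operations, with a cost bounded independently of the data, can use fewer square roots in the worst case. In floating-point arithmetic without underflow or overflow, and with $|1-2\alpha|$ known to working accuracy, $O(n^4(n+\log(1/\varepsilon)))$ operations with $O(n+\log(1/\varepsilon))$ significant bits suffice.

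**Key words.** multilinear PageRank, componentwise error, GTH algorithm, state elimination, Newton's method

## 1. Introduction

The subject of this paper is the multilinear PageRank equation [9]
$$
x=(1-\alpha)v+\alpha\mathcal Px^2,\qquad (\mathcal Px^2)_i=\sum_{j,l=1}^np_{ijl}x_jx_l. \tag{1.1}
$$
Here $\alpha\in(0,1)$, $v\in\mathbb R^n$ is a stochastic vector, and $\mathcal P$ is a stochastic tensor: $p_{ijl}\ge0$ and $\sum_ip_{ijl}=1$. The equation has a minimal nonnegative solution $m$, which is its only stochastic solution when $\alpha\le1/2$. At the critical value $\alpha=1/2$, the Jacobian at $m$ is singular.

For a Markov chain, the GTH algorithm [10] computes each stationary probability with small relative error. Its cost and its error bound depend only on the number of states [16]. Najafi Kalyani and Poloni [15] introduced componentwise accuracy for (1.1). They proved perturbation bounds with data-dependent constants, and proposed a subtraction-free form of Newton's method, called Newton–GTH. They support its accuracy by experiments, without a rounding error analysis.

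We ask whether the full guarantee of the GTH algorithm carries over. *Can all entries of $m$ be computed with relative error $\varepsilon$, using a number of operations and a precision that depend only on $n$ and $\varepsilon$?* The following example shows where the difficulty lies.

**Example 1.** Let $\alpha=1/2$, and let $p_{ijl}=1$ when $i=\max(j,l)$. Summing equations $i,\dots,n$ of (1.1) gives
$$
m_i+\dots+m_n=\sqrt{v_i+\dots+v_n}. \tag{1.2}
$$
Take $n=2$ and $v=(1-\delta,\delta)^T$ with $\delta=10^{-100}$. Then $m_2=10^{-50}$, and this entry is a well-conditioned function of $\delta$. Now run Newton–GTH with a relative error $-2^{-53}$ in $v_1$ and no other error. By Proposition 5.1, its approximation of $m_2$ never exceeds $5\cdot10^{-69}$, however many steps are taken.

Nevertheless, the answer to our question is positive.

**Theorem 1.1.** *Let $n\ge2$ and $0<\varepsilon\le1/4$. For every $\alpha\in(0,1)$ and all stochastic $v$ and $\mathcal P$, a vector $\tilde m$ with $|\tilde m_i-m_i|\le\varepsilon m_i$ for all $i$ can be computed in either of the following ways.*

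1. *In exact arithmetic, with $O(n^5+n^3\log\log(1/\varepsilon))$ rational operations and comparisons, and at most $n-1$ square roots.*
2. *In the floating-point model of Section 2.2 (no underflow or overflow, and $|1-2\alpha|$ known to working accuracy), with $O(n^4(n+\log(1/\varepsilon)))$ operations and $O(n+\log(1/\varepsilon))$ significant bits.*

*All the implied constants are absolute.*

Theorem 6.1 shows that the number $n-1$ cannot be reduced, even for approximation within a constant factor. Theorem 1.1 also gives a polynomial-time algorithm for rational data (Corollary 5.6).

The algorithm determines the entries of $m$ one at a time, starting with the large ones. Once some entries are fixed, the others are, up to a scalar factor, entries of a new *critical* multilinear PageRank vector with one auxiliary state. One pivoted GTH factorization and one square root give a suitable factor. The new problem then has to be solved only to small absolute error. The inner solver is Newton–GTH with a renormalized residual, a change that by itself removes the failure in Example 1 (Theorem 5.3).

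Apart from [15], the closest work concerns Newton's method for monotone polynomial systems.

- Esparza, Kiefer and Luttenberger [5] gave systems on which it needs exponentially many steps.
- The upper bounds of Stewart, Etessami and Yannakakis [19] contain $\log(1/\min_im_i)$, which can be exponential in $n$.
- The same authors [6] obtained polynomial time for certain critical systems whose sums obey a smaller system, as the sums in (1.1) do. Their result concerns absolute error.
- For general monotone systems, even coarse approximation is PosSLP-hard [7].

We know of no earlier data-independent operation count for (1.1), and of no earlier polynomial-time algorithm with relative error at $\alpha=1/2$.

Several ideas have precedents. Our reduction is a nonlinear relative of stochastic complementation [14]. Jumping over ranges of scales in which nothing happens is in the spirit of Vavasis and Ye [20]. Diophantine approximation was used to remove data dependence by Frank and Tardos [8]; here it enters a perturbation estimate. Pivoted GTH factorizations appear in [4], and our final refinement is a version of the shift technique [11].

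Section 2 collects notation and known facts. Section 3 develops the reduction, and Section 4 proves the perturbation bound that controls its errors. Section 5 analyzes the algorithms, Section 6 contains the lower bound, and Section 7 concludes.

## 2. Useful results

### 2.1. Tensors and the minimal solution

We write $(\mathcal Pxy)_i=\sum_{j,l}p_{ijl}x_jy_l$ and $(\mathcal P{:}y)_{ij}=\sum_lp_{ijl}y_l$. Averaging over the last two indices does not change (1.1), so we always assume $p_{ijl}=p_{ilj}$. The vector of ones is $\mathbf 1$, and the unit vectors are $e_i$. Inequalities between arrays are componentwise. Throughout,
$$
\theta=|1-2\alpha|.
$$

**Theorem 2.1** ([9, 13, 18]; see [15, Section 2.3]). *Equation (1.1) has a minimal nonnegative solution $m$, and $2\alpha\,\mathbf 1^Tm=1-\theta$. In particular, for $\alpha\le1/2$ it has exactly one stochastic solution. If $m>0$, the Newton iterates started at $0$ lie between $0$ and $m$, and have nonnegative residuals $(1-\alpha)v+\alpha\mathcal Px^2-x$.*

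### 2.2. Componentwise distance and rounding

For nonnegative arrays with the same zero pattern, let
$$
D(\tilde a,a)=\max_{a_i\ne0}\left|\log(\tilde a_i/a_i)\right|.
$$
Set $D=\infty$ if the patterns differ. This distance satisfies the triangle inequality. The distance between two sums is at most the largest distance between corresponding summands. For products and quotients, it is at most the sum of the distances between the operands.

In our floating-point model, each arithmetic operation and square root has relative error at most $u$, and no underflow or overflow occurs. The entries of $v$ and $\mathcal P$, and the numbers $\alpha$, $1-\alpha$ and $\theta$, are supplied with relative error at most $u$. For the last two this is automatic when $\alpha$ is a floating-point number. The stored data need not be exactly stochastic.

### 2.3. The GTH algorithm

Let $A$ have nonpositive off-diagonal entries and nonnegative column sums. Its *triplet* consists of the moduli of its off-diagonal entries and its column sums. The GTH algorithm performs Gaussian elimination on the triplet without subtractions. All Schur complements have the same sign properties as $A$.

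**Theorem 2.2** ([1, 2, 17]; see also [12, Section 2]). *If such an $n\times n$ matrix $A$ is nonsingular, then $A^{-1}\ge0$. Changing the triplet by $\eta$ in the distance $D$ changes $A^{-1}$ by at most $(2n-1)\eta$. For $r\ge0$, the GTH algorithm computes $A^{-1}r$ in $O(n^3)$ operations, with error $O(n^3u)$ in $D$ when $n^3u$ is small.*

## 3. Removing states from the equation

### 3.1. Balance equations

Fixing an entry of $x$ destroys the form (1.1), so we use a larger class. A *balance equation* is
$$
G(x):=b+\tfrac12\mathcal Px^2-Kx-(\mathbf 1^Tx)\,x=0, \tag{3.1}
$$
where $\mathcal P$ is symmetric in its last two indices and the following numbers are nonnegative:
$$
b_i,\qquad \kappa_{ij}=-K_{ij}\ \ (i\ne j),\qquad \kappa_{0j}=(\mathbf 1^TK)_j,\qquad p_{ijl},\qquad p_{0jl}=1-\sum_{i=1}^np_{ijl}.
$$
We call these numbers the *rates*.

By Theorem 2.1, the vector $x=2\alpha m$ satisfies $\theta+\mathbf 1^Tx=1$. Hence it solves (3.1) with the tensor of (1.1) and
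$$
K=\theta I,\qquad b=2\alpha(1-\alpha)v=\tfrac12(1-\theta^2)v. \tag{3.2}
$$

Split $\{1,\dots,n\}$ into sets $H$ and $S$. In the equation with data (3.2), prescribe $x_H=\xi\ge0$ and keep only the rows in $S$. We call the result the *frozen equation* for $(H,\xi)$. It is a balance equation in $x_S$. For $i,j,l\in S$, its rates are $p_{ijl}$ and
$$
\begin{aligned}
b_i^S&=b_i+\tfrac12\sum_{g,h\in H}p_{igh}\xi_g\xi_h, &\qquad \kappa^S_{ij}&=\sum_{h\in H}p_{ijh}\xi_h\quad(i\ne j),\\
p^S_{0jl}&=\sum_{g\in H}p_{gjl}, &\qquad \kappa^S_{0j}&=\theta+\sum_{g,h\in H}p_{gjh}\xi_h.
\end{aligned} \tag{3.3}
$$
Indeed, its matrix is $(\theta+\mathbf 1^T\xi)I$ minus the matrix with entries $\sum_{h\in H}p_{ijh}\xi_h$. The formula for the column sums follows from the stochasticity of $\mathcal P$. All rates in (3.3) are polynomials in $\xi$ of degree at most two, with nonnegative coefficients.

### 3.2. Returning to a PageRank problem

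Consider any balance equation. For $\zeta>0$, put $N=(K+\zeta I)^{-1}\ge0$ and $\kappa_0^T=\mathbf 1^TK$. Suppose that
$$
\mathbf 1^TNb\le\zeta/2. \tag{3.4}
$$
On the index set $\{0,1,\dots,n\}$, define
$$
\hat v=\begin{bmatrix}1-\frac2\zeta\mathbf 1^TNb\\[2pt] \frac2\zeta Nb\end{bmatrix},\qquad
W=\begin{bmatrix}1&\kappa_0^TN\\ 0&\zeta N\end{bmatrix},\qquad
(\hat p_{ijl})_{i=0}^n=W\pi^{jl}. \tag{3.5}
$$
Here $\pi^{jl}=(p_{ijl})_{i=0}^n$ if $j,l\ge1$. If $j=0$ or $l=0$, then $\pi^{jl}$ is the unit vector with index $\max(j,l)$.

Since $(\kappa_0^T+\zeta\mathbf 1^T)N=\mathbf 1^T$, the columns of $W$ are stochastic. Thus $\hat v$ and $\hat{\mathcal P}$ are stochastic.

**Theorem 3.1.** *Every balance equation has exactly one nonnegative solution $x$. If (3.4) holds and $\hat m$ is the stochastic solution of $y=\frac12\hat v+\frac12\hat{\mathcal P}y^2$, then*
$$
x_i=\zeta\hat m_i,\qquad i=1,\dots,n.
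$$

*Proof.* Let $(y_0,y)$ be a stochastic vector. Row $0$ of the PageRank equation follows from the other rows, because both sides sum to one. The other rows are
$$
y=\tfrac1\zeta Nb+\tfrac\zeta2N\left(\mathcal Py^2+2y_0y\right).
$$
Multiply by $\zeta(K+\zeta I)$ and put $x=\zeta y$, so that $\zeta y_0=\zeta-\mathbf 1^Tx$. We obtain
$$
(K+\zeta I)x=b+\tfrac12\mathcal Px^2+(\zeta-\mathbf 1^Tx)x,
$$
which is (3.1). Stochastic solutions therefore correspond bijectively to nonnegative solutions of (3.1) with $\mathbf 1^Tx\le\zeta$. By Theorem 2.1 there is exactly one.

Finally, $\mathbf 1^TNb\le\mathbf 1^Tb/\zeta$, so (3.4) holds for all large $\zeta$. This gives uniqueness among all nonnegative vectors. ∎

**Lemma 3.2.** *The support of $x$ depends only on which rates are zero. Restricting the equation to this support gives a balance equation with a positive solution.*

*Proof.* Let $\Sigma$ be the smallest set that contains $i\in\{1,\dots,n\}$ whenever one of the following holds: $b_i>0$; $\kappa_{ij}>0$ for some $j\in\Sigma$; or $p_{ijl}>0$ for some $j,l\in\Sigma$. Row $i$ of (3.1) shows that the support of $x$ has these closure properties, so it contains $\Sigma$.

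The restriction to $\Sigma$ is a balance equation with the same rates. Its solution, padded with zeros, solves (3.1). By uniqueness, the support equals $\Sigma$. ∎

### 3.3. Finding the scale

Theorem 3.1 is useful only if $\zeta$ is not much larger than the unknown mass $\mathbf 1^Tx$. One factorization estimates this mass.

Apply the GTH algorithm to $K$ with symmetric pivoting. Require each pivot to be at least half the largest diagonal entry of the current Schur complement. If a pivot is zero, the whole Schur complement is zero, and we complete $L$ with identity columns and $U$ with zero rows. After relabeling the states, $K=LU$ with $L$ unit lower triangular. Define
$$
d_i=U_{ii},\qquad c=L^{-1}b,\qquad \beta=\max_i\min\left(c_i/d_i,\sqrt{c_i}\right), \tag{3.6}
$$
where $c_i/0=\infty$. Computing $\beta^2$ first, we obtain $\beta$ with one square root.

**Theorem 3.3.** *Let $b\ne0$. Then $\beta>0$. For every $\zeta$ with $2\cdot3^n\beta\le\zeta\le8\cdot3^n\beta$, condition (3.4) holds, and*
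$$
\hat v_0\ge\frac12,\qquad \hat m_1+\dots+\hat m_n\ge\frac1{16\cdot3^n}.
$$

*Proof.* In each Schur complement, a diagonal entry is at least the sum of the moduli of the other entries in its column. Together with the pivoting rule, this gives
$$
-2d_i\le U_{ij}\le0\qquad(j>i).
$$
It also gives $L=I-E$, where $E\ge0$ is strictly lower triangular with column sums at most one. From $L^{-1}=I+L^{-1}E$, backward induction on the columns shows that all entries of $L^{-1}$ lie in $[0,1]$. Moreover $L^{-1}\ge I$, so $c\ge b$ and $\beta>0$.

Let $\zeta\ge\beta$ and $y=Nb$. For each $i$, either $c_i\le\beta d_i$ or $c_i\le\beta^2$. Hence $c_i\le\beta(d_i+\zeta)$. On the other hand, $c=Uy+\zeta L^{-1}y$ implies
$$
c_i\ge(d_i+\zeta)y_i-2d_i\sum_{j>i}y_j.
$$
Thus $y_i\le\beta+2\sum_{j>i}y_j$, and backward induction yields $\mathbf 1^Ty\le3^n\beta/2$. For $\zeta\ge2\cdot3^n\beta$ this is at most $\zeta/4$. This proves (3.4) and $\hat v_0\ge1/2$.

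Now let $\sigma=\mathbf 1^Tx$. By (3.1), $b\le(K+\sigma I)x$. Multiplying by $L^{-1}$ gives $c_i\le d_i\sigma+\sigma^2$. At an index attaining the maximum in (3.6), we have $c_i>0$, $d_i\le c_i/\beta$ and $1\le c_i/\beta^2$. Therefore
$$
1\le\sigma/\beta+(\sigma/\beta)^2,
$$
which implies $\sigma\ge\beta/2$. By Theorem 3.1, $\hat m_1+\dots+\hat m_n=\sigma/\zeta$, and the last assertion follows. ∎

The only subtraction in (3.5) is the one defining $\hat v_0$. Its result is at least $1/2$, so it does not amplify relative errors. This is a safe subtraction in the sense of [12, Section 2.6.1].

**Example 2.** In Example 1 with $n=2$, freeze the first entry. The frozen equation has $K=0$ and $b=\delta/2$, so $\beta=\sqrt{\delta/2}$. With $\zeta=12\beta$, formula (3.5) returns the same tensor and $\hat v=(71/72,\,1/72)^T$. The new problem no longer depends on $\delta$, and its second entry gives $m_2=\zeta/\sqrt{72}=\sqrt\delta$.

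## 4. Componentwise perturbation analysis

We need a perturbation bound for balance equations whose constant does not depend on the rates. Assume for now that the solution $x$ is positive, and put
$$
J=-G'(x),\qquad X=\operatorname{diag}(x),\qquad \|h\|_x=\max_i|h_i|/x_i,\qquad \Gamma=2\cdot5^n.
$$

We use the notation of mass-action reaction networks. To each rate $\rho$ we associate a flux $\phi_\rho$ and a vector $a_\rho$:

| rate $\rho$ | flux $\phi_\rho$ | $a_\rho$ |
|---|---|---|
| $b_i$ | $b_i$ | $0$ |
| $\kappa_{ij}$ | $\kappa_{ij}x_j$ | $e_j$ |
| $p_{ijl}$ | $\frac12p_{ijl}x_jx_l$ | $e_j+e_l$ |

The last two rows include $i=0$. Set $e_0=0$ and $s_\rho=e_i-a_\rho$. Using $\sum_{i=0}^np_{ijl}=1$, we have
$$
G(x)=\sum_\rho\phi_\rho s_\rho,\qquad JX=-\sum_\rho\phi_\rho s_\rho a_\rho^T. \tag{4.1}
$$

**Lemma 4.1.** *For every $g\in\mathbb R^n$,*
$$
2g^TJXg=\sum_\rho\phi_\rho(g^Ts_\rho)^2+(g^Tx)^2. \tag{4.2}
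$$
*The sum over $\rho$ is positive when $g\ne0$. In particular, $J$ is nonsingular.*

*Proof.* Let $\bar g$ have entries $g_i^2$. Since $s_\rho+a_\rho=e_i$,
$$
-2(g^Ts_\rho)(g^Ta_\rho)=(g^Ts_\rho)^2+(g^Ta_\rho)^2-(g^Te_i)^2.
$$
For the first two kinds of rate, the last two terms add up to $-\bar g^Ts_\rho$. For the third kind, they add up to $-\bar g^Ts_\rho+2g_jg_l$. Multiply by $\phi_\rho$ and sum. The terms containing $\bar g$ give $-\bar g^TG(x)=0$. The terms $2g_jg_l$ give $(g^Tx)^2$. This proves (4.2).

Suppose that the sum over $\rho$ vanishes, and choose $j$ with $|g_j|$ maximal. Some $p_{ijj}$ with $0\le i\le n$ is positive. Hence $g_i=2g_j$, with the convention $g_0=0$. By maximality, $g=0$. ∎

**Theorem 4.2.** *If $|\tau_\rho|\le1$ for all $\rho$, then*
$$
\Big\|J^{-1}\sum_\rho\tau_\rho\phi_\rho s_\rho\Big\|_x\le\Gamma.
$$

*Proof.* Define $w$ by $JXw=\sum_\rho\tau_\rho\phi_\rho s_\rho$. We must bound $\|w\|_\infty$. The idea is to test (4.2) on a nearby lattice vector.

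Put $\Lambda=10\cdot5^n$. By Dirichlet's simultaneous approximation theorem, there are an integer $1\le q\le5^n$ and $z\in\mathbb Z^n$ with $\|qw/\Lambda-z\|_\infty<1/5$. Let $\lambda=\Lambda/q$ and $g=\lambda z$. Then
$$
10\le\lambda\le\Lambda,\qquad \|w-g\|_\infty<\lambda/5.
$$
Writing $JXg=JXw-JX(w-g)$ and using (4.1), we get
$$
g^TJXg=\sum_\rho\phi_\rho\,(g^Ts_\rho)\left(\tau_\rho+a_\rho^T(w-g)\right).
$$
The last factor has modulus less than $1+2\lambda/5\le\lambda/2$. Each $g^Ts_\rho$ is an integer multiple of $\lambda$, so it is either zero or at least $\lambda$ in modulus.

If $g\ne0$, then by Lemma 4.1 some $\phi_\rho(g^Ts_\rho)^2$ is positive. It follows that
$$
g^TJXg<\tfrac12\sum_\rho\phi_\rho(g^Ts_\rho)^2,
$$
contradicting (4.2). Thus $g=0$, and $\|w\|_\infty<\Lambda/5=\Gamma$. ∎

The next consequence does not require positivity.

**Corollary 4.3.** *If the rates of two balance equations of dimension at most $n$ are at distance at most $\eta\le1$, then their nonnegative solutions satisfy $D(\tilde x,x)\le2\Gamma\eta$.*

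*Proof.* Interpolate the rates linearly for $t\in[0,1]$. The intermediate equations are balance equations with the same zero pattern. By Lemma 3.2 we may restrict them to their common support. The logarithmic derivative $\tau_\rho(t)$ of each nonzero rate has modulus at most $e^\eta-1\le2\eta$.

Lemma 4.1, the implicit function theorem and uniqueness show that the solution $x(t)$ is differentiable, with $x'=J^{-1}\sum_\rho\tau_\rho\phi_\rho s_\rho$. Theorem 4.2 gives $|x_i'/x_i|\le2\Gamma\eta$. Integrate over $t$. ∎

We have not optimized the base $5$, but the constant must grow exponentially. Take $K=I$, $b=te_1$, $p_{j+1,j,j}=1$ for $j<n$, and all other entries of $\mathcal P$ zero. Then $x_n$ is asymptotically proportional to $t^{2^{n-1}}$ as $t\to0$.

**Corollary 4.4.** *Let $x>0$ and $\|x^{(0)}-x\|_x\le1/(4\Gamma)$. Then Newton's method for $G$ is well defined, and*
$$
\|x^{(k)}-x\|_x\le2^{-2^k}/(2\Gamma).
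$$

*Proof.* We have $G(x+h)=-Jh+Q(h,h)$, with the symmetric bilinear map
$$
Q(h,h')=\tfrac12\sum_{i=0}^n\sum_{j,l=1}^np_{ijl}h_jh'_l(e_i-e_j-e_l).
$$
Theorem 4.2 gives $\|J^{-1}Q(h,h')\|_x\le\Gamma\|h\|_x\|h'\|_x$. One Newton step maps the error $h$ to
$$
h_+=-\left(I-2J^{-1}Q(h,\cdot)\right)^{-1}J^{-1}Q(h,h).
$$
If $\|h\|_x\le1/(4\Gamma)$, the inverse exists and has norm at most $2$. Hence $\|h_+\|_x\le2\Gamma\|h\|_x^2$, and induction finishes the proof. ∎

For the data (3.2), we have $J=I-\mathcal P{:}x+x\mathbf 1^T$. This is a rank-one shift of the M-matrix $I-\mathcal P{:}x$ used by the ordinary Newton method.

## 5. GTH-based methods

### 5.1. Newton–GTH at the critical value

For $\alpha=1/2$, the method of [15, Section 5.1] starts from $x^{(0)}=0$ and $r^{(0)}=v/2$. It computes
$$
h^{(k)}=A_k^{-1}r^{(k)},\qquad x^{(k+1)}=x^{(k)}+h^{(k)},\qquad r^{(k+1)}=\tfrac12\mathcal P(h^{(k)})^2. \tag{5.1}
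$$
The matrix $A_k$ has the off-diagonal entries of $-\mathcal P{:}x^{(k)}$, and its column sums are $2^{-k}$. In exact arithmetic these are the Newton iterates, and $\mathbf 1^Tx^{(k)}=1-2^{-k}$.

**Proposition 5.1.** *Take Example 1 with $n=2$ and any $\delta\in(0,1)$. Replace $v_1$ by $\tilde v_1>0$, put $\lambda=\tilde v_1+\delta$, and carry out (5.1) exactly. If $\lambda>1$, the iterates are unbounded. If $\lambda<1$, then*
$$
x_2^{(k)}\le\frac{\delta}{2(1-\lambda)^2}\qquad\text{for all }k.
$$

*Proof.* The sums $s_k=\mathbf 1^Th^{(k)}$ satisfy $s_0=\lambda/2$ and $s_{k+1}=2^ks_k^2$. Thus $s_k=2^{-k-1}\lambda^{2^k}$, which proves the first assertion.

Let $\lambda<1$ and $t_k=x_2^{(k)}$, so that $t_1=\delta/2$. The second row of the linear system is
$$
2^{-k}h_2^{(k)}=r_2^{(k)}+t_kh_1^{(k)}.
$$
For $k\ge1$, we have $r_2^{(k)}\le s_{k-1}h_2^{(k-1)}\le s_{k-1}t_k$. Therefore
$$
t_{k+1}\le\left(1+2^k(s_{k-1}+s_k)\right)t_k\le\big(1+\lambda^{2^{k-1}}\big)^2t_k.
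$$
The claim follows from $\prod_{j\ge0}(1+\lambda^{2^j})=1/(1-\lambda)$. ∎

If $\tilde v_1=(1-u)v_1$, the ratio of this bound to $m_2=\sqrt\delta$ tends to zero with $\delta$. So no fixed precision guarantees componentwise accuracy, even for $n=2$. The cause is that an error in the sum of the residual doubles at every step, while the column sums of $A_k$ are computed independently of it.

The number of steps is a separate obstacle. The next construction uses repeated squaring, as is common in this subject [5, 19].

**Proposition 5.2.** *For every $n\ge3$, there are stochastic $v$ and $\mathcal P$ with entries in $\{0,1\}$ such that, at $\alpha=1/2$, we have $m>0$ and the exact Newton iterates from $0$ satisfy*
$$
x_n^{(k)}\le2^{k-2^{n-2}}m_n.
$$

*Proof.* Let $v=e_1$. Set $p_{ijl}=1$ for $i=f(j,l)$, where $f(j,l)=n$ if $n\in\{j,l\}$, $f(j,j)=j+1$ for $j<n$, and $f(j,l)=1$ otherwise. Then $1/2\le m_1\le1$, and $m_j=m_{j-1}^2/2$ for $2\le j<n$. The last equation gives $m_n=m_{n-1}$. Hence
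$$
0<m_n=2(m_1/2)^{2^{n-2}}\le2^{1-2^{n-2}}.
$$
The last entry of the residual at $x^{(k)}$ is
$$
\tfrac12(x_{n-1}^{(k)})^2-2^{-k}x_n^{(k)}-\tfrac12(x_n^{(k)})^2.
$$
By Theorem 2.1 it is nonnegative, and $x_{n-1}^{(k)}\le m_n$. Thus $x_n^{(k)}\le2^{k-1}m_n^2$. ∎

### 5.2. Renormalizing the residual

The correct sum of the residual is known at every step, so we can impose it. The following algorithm approximates $x=2\alpha m$ for any $\alpha\in(0,1)$. In exact arithmetic it produces the Newton–GTH iterates multiplied by $2\alpha$.

**Algorithm 1 (renormalized Newton–GTH).** Start from $y=0$, $q=v$ and $\sigma=\sigma_0:=2\min(\alpha,1-\alpha)$. Repeat the following step $k$ times, and return $y$.

1. Set $r=\sigma(\theta+\sigma/2)\,q/(\mathbf 1^Tq)$.
2. Solve $Ah=r$ by the GTH algorithm, where $A$ has the off-diagonal entries of $-\mathcal P{:}y$ and column sums $\theta+\sigma$.
3. Replace $(y,q,\sigma)$ by $\left(y+h,\ \mathcal Ph^2,\ \dfrac{\sigma^2}{2(\theta+\sigma)}\right)$.

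**Theorem 5.3.** *Suppose that the stored initial values are within distance $\eta\le1/4$ of the exact ones. Suppose also that each step returns values within distance $\eta$ of an exact step applied to the current stored values. Then, after $k$ steps,*
$$
e^{-\mu}x-\sigma\mathbf 1\le y\le e^\mu x,\qquad \sigma\le e^{(k+1)\eta}2^{-k}\sigma_0, \tag{5.2}
$$
*where $\mu=8(k+1)\Gamma\eta$. In floating-point arithmetic with $n^3u$ small, one can take $\eta=O(n^3u)$.*

*Proof.* We construct a quantity that exact steps preserve and that rounding errors change only slightly.

Consider any $y\ge0$, any nonzero $q\ge0$, and any $\sigma>0$. Define $r$ as in the algorithm, and let
$$
K_y=(\theta+\mathbf 1^Ty)I-\mathcal P{:}y.
$$
This matrix has column sums $\theta$, so $A=K_y+\sigma I$. Let $w\ge0$ solve the balance equation with data $(K_y,r,\mathcal P)$. Summing its rows shows that $s=\mathbf 1^Tw$ satisfies $s(\theta+s/2)=\mathbf 1^Tr$. Hence $s=\sigma$, and
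$$
Aw=r+\tfrac12\mathcal Pw^2.
$$
Define $T(y,q,\sigma)=y+w$. Since $\sigma_0=1-\theta$, the exact initial values give the data (3.2), and so $T=x$.

Let primes denote the result of an exact step. The vector $w'=w-h=\frac12A^{-1}\mathcal Pw^2$ is nonnegative, and its sum is $\sigma'$. Thus $\mathbf 1^Th+\sigma'=\sigma$, which gives $K_{y'}+\sigma'I=A-\mathcal P{:}h$. Consequently,
$$
(K_{y'}+\sigma'I)w'=\tfrac12\mathcal P(h+w')^2-\mathcal Phw'=\tfrac12q'+\tfrac12\mathcal P(w')^2.
$$
Summing the rows gives $\frac12\mathbf 1^Tq'=\sigma'(\theta+\sigma'/2)$, so $r'=q'/2$. Therefore $w'$ solves the new balance equation, and $T(y',q',\sigma')=y'+w'=y+w$.

A perturbation of $(y,q,\sigma)$ by $\eta$ changes the triplet of $K_y$ by at most $\eta$, and changes $r$ by at most $4\eta$. By Corollary 4.3, it changes $T$ by at most $8\Gamma\eta$. After initialization and $k$ steps, we thus have $D(T,x)\le\mu$. The bounds on $y$ follow from $0\le T-y\le\sigma\mathbf 1$. The bound on $\sigma$ follows from $\sigma'\le\sigma/2$.

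The last assertion follows from Theorem 2.2, since all other operations in a step are subtraction-free. ∎

Thus, while $kn^35^nu$ is small, the relative error in a positive entry $x_i$ is $O(kn^35^nu+2^{-k}/x_i)$. The first term does not depend on the data. We next remove the dependence of the second term on $x_i$.

### 5.3. State elimination

**Algorithm 2 (state elimination).** The input is $\alpha,v,\mathcal P$ and an integer $k\ge1$.

1. Run $k$ steps of Algorithm 1. Let $y_i$ be a largest entry of the result. Set $H=\{i\}$ and $\xi_i=y_i$.
2. While $S=\{1,\dots,n\}\setminus H$ is nonempty:
   - Form the frozen equation (3.3). If $b^S=0$, set $\xi_S=0$ and leave the loop.
   - Compute its $\beta$ by (3.6), always pivoting on a largest computed diagonal entry. Set $\zeta=4\cdot3^{|S|}\beta$.
   - Form $\hat v$ and $\hat{\mathcal P}$ by (3.5). Run $k$ steps of Algorithm 1 on these data with $\alpha=1/2$, obtaining $y$.
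   - Choose $i\in S$ with $y_i$ largest. Set $\xi_i=\zeta y_i$ and add $i$ to $H$.
3. Return $\tilde m=\xi/(2\alpha)$.

We call the determination of one entry $\xi_i$ a *phase*. There are at most $n$ phases, and each inner problem has dimension at most $n$.

**Theorem 5.4.** *Algorithm 2 uses $O(n^5+kn^4)$ operations, including at most $n-1$ square roots. There is an absolute constant $C$ such that*
$$
D(\tilde m,m)\le C^n(2^{-k}+ku)
$$
*whenever the right-hand side is at most $1$. Exact arithmetic is included as the case $u=0$.*

*Proof.* In each phase, forming $\hat{\mathcal P}$ costs $O(n^4)$ operations, and everything else costs $O(kn^3)$. Each phase after the first takes one square root.

For the error bound, we take $C$ large enough that all smallness conditions below hold. We first analyze one phase, regarding the stored values $\xi$ as exact data.

*The scale.* The rates (3.3) are computed with error $O(n^2u)$. Each GTH elimination stage uses updates
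$$
\kappa_{ij}+\kappa_{i1}\kappa_{1j}/d_1,\qquad c_i+\kappa_{i1}c_1/d_1,
$$
where $d_1=\sum_{i\neq1}\kappa_{i1}$, including $i=0$. A stage therefore multiplies existing errors in $D$ by at most three and adds $O(nu)$. All these quantities have error $2^{O(n)}u$, and their zeros are computed exactly.

It follows that the chosen pivot order satisfies the rule of Section 3.3 for the exact matrix. The computed $\beta$ is within a factor two of the exact value for that order. So the stored $\zeta$ satisfies the hypothesis of Theorem 3.3.

For this $\zeta$, Theorem 2.2 and the inequality $\hat v_0\ge1/2$ show that $\hat v$ and $\hat{\mathcal P}$ are computed with error $O(n^3u)$. By Theorem 2.2 again, Theorem 5.3 applies to the exact inner problem with $\eta=O(n^4u)$.

*The selected entry.* Let $z$ be the exact vector approximated by Algorithm 1 in this phase. The entries of $z$ among which we select have sum at least $\sigma_0/(16\cdot3^n)$. In the first phase their sum is $\sigma_0$. In later phases $\sigma_0=1$, and Theorem 3.3 applies.

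We may assume $\mu\le1/2$ and $\sigma\le2^{1-k}\sigma_0$ in (5.2). The largest computed candidate then satisfies
$$
y_i\ge\frac{\sigma_0}{32n3^n}-2^{1-k}\sigma_0\ge\frac{\sigma_0}{64n3^n}.
$$
Also, (5.2) gives $e^{-\mu}y_i\le z_i\le e^\mu(y_i+\sigma)$. Hence
$$
D(y_i,z_i)\le\mu+128\,n3^n2^{-k}.
$$
By Theorem 3.1, $\xi_i$ is therefore within distance
$$
\epsilon_1=2^{O(n)}(2^{-k}+ku)
$$
of entry $i$ of the exact solution of the current frozen equation. In the first phase, this equation is the one with $H=\varnothing$.

*Accumulation over the phases.* After $t$ phases, let $x^{[t]}$ consist of the stored values on $H$ and the exact solution of the frozen equation on $S$. In particular, $x^{[0]}=2\alpha m$.

Suppose that the next phase selects $i$. The entries of $x^{[t]}$ on $S\setminus\{i\}$ solve the equation obtained by also freezing entry $i$ at its exact value $x_i^{[t]}$. The algorithm freezes it at $\xi_i$ instead. By (3.3), this changes the rates by at most $2\epsilon_1$. Corollary 4.3 yields
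$$
D(x^{[t+1]},x^{[t]})\le4\Gamma\epsilon_1.
$$
The errors of the phases thus add, rather than multiply.

The test $b^S=0$ is decided exactly, and in that case the frozen solution is zero. So the last vector $x^{[t]}$ is always $\xi$. We conclude that $D(\tilde m,m)\le4n\Gamma\epsilon_1+O(u)$, which has the required form. ∎

*Proof of Theorem 1.1.* For part 2, choose $k$ and $\log_2(1/u)$ of order $n+\log(1/\varepsilon)$, so that the bound in Theorem 5.4 is at most $\varepsilon/2$. The relative error is then at most $e^{\varepsilon/2}-1\le\varepsilon$.

For part 1, take $u=0$ and $k=O(n)$, so that $D(\tilde m,m)\le1/(8\Gamma)$. This costs $O(n^5)$ operations and identifies the support of $m$ exactly. Restrict the balance equation with data (3.2) to this support. The vector $2\alpha\tilde m$ satisfies the hypothesis of Corollary 4.4. Then $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps for $G$ suffice. Each costs $O(n^3)$ rational operations and comparisons. ∎

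**Remark 5.5.** Theorem 3.3 places the total mass of the remaining entries within a factor $2^{O(n)}$ of $\zeta$. This crude estimate costs only $O(n)$ additional steps per phase, because Algorithm 1 gains at least one bit of absolute accuracy per step.

**Corollary 5.6.** *For rational $\alpha\in(0,1)$ and rational stochastic $v$ and $\mathcal P$, all entries of $m$ can be computed with relative error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, on a Turing machine. The output is in floating-point form, with exponents written in binary.*

*Proof.* Compute $1-\alpha$ and $\theta$ exactly, round the data, and simulate Algorithm 2. Each operation at most doubles the largest modulus of an exponent, up to an additive constant. The only subtractions have results near $[1/2,1]$. Hence the exponents, like the significands, have polynomially many bits. ∎

Proposition 5.2 shows why floating-point output is needed: a fixed-point representation can have exponential length.

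## 6. The number of square roots

A *computation tree* here is a finite tree whose nodes perform rational operations, take square roots of nonnegative numbers, or branch on signs. Arbitrary real constants are allowed. For fixed $n$ and accuracy, any algorithm using these operations with a data-independent cost unfolds into such a tree.

**Theorem 6.1.** *Fix $n\ge2$ and $M\ge1$, and take $\alpha$ and $\mathcal P$ as in Example 1. Suppose that a computation tree returns $\tilde m$ with $m/M\le\tilde m\le Mm$ for every positive stochastic $v$. Then it takes at least $n-1$ square roots on some input.*

*Proof.* We use the standard fact that a quadratic field extension at most doubles the index of a value group.

Suppose that the tree is correct and takes at most $s$ square roots on every input. By (1.2), this assertion is a first-order sentence about ordered fields with real constants. By the Tarski–Seidenberg transfer principle [3], it holds over every real closed field containing $\mathbb R$.

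Use the real closed field of Hahn series in a positive infinitesimal $t$, with real coefficients and exponents. Write $\nu(f)$ for the leading exponent of a nonzero series $f$. Choose $0<\lambda_2<\dots<\lambda_n$ linearly independent over $\mathbb Q$, and set
$$
v_i=t^{\lambda_i}\quad(i\ge2),\qquad v_1=1-\sum_{i\ge2}v_i.
$$
Formula (1.2) and the correctness of the tree give $\nu(\tilde m_i)=\nu(m_i)=\lambda_i/2$ for $i\ge2$.

Let $F_0=\mathbb R(v_2,\dots,v_n)$. Distinct monomials in $v_2,\dots,v_n$ have distinct leading exponents. So every nonzero element of $F_0$ has its leading exponent in
$$
\Lambda=\mathbb Z\lambda_2+\dots+\mathbb Z\lambda_n.
$$
All outputs lie in an extension of $F_0$ of degree at most $2^s$.

Consider the $2^{n-1}$ products $\prod_{i\in B}\tilde m_i$, for $B\subseteq\{2,\dots,n\}$. Their leading exponents lie in distinct cosets of $\Lambda$. In a nontrivial linear combination of them over $F_0$, the nonzero terms have distinct leading exponents and cannot cancel. The products are therefore linearly independent over $F_0$, and $2^s\ge2^{n-1}$. ∎

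In particular, no method that uses only rational operations and comparisons can guarantee componentwise accuracy at $\alpha=1/2$ with a data-independent cost. This covers every acceleration of Newton's method built from those operations.

## 7. Conclusions

The minimal solution of third-order multilinear PageRank can be computed with componentwise accuracy at a cost and precision that depend only on the dimension and the tolerance. The critical value $\alpha=1/2$ is included. Avoiding subtractions is not enough, as Newton–GTH shows. Renormalizing its residual removes the dependence of the precision on the data, and state elimination removes the dependence of the operation count. The elimination uses the least possible number of square roots in the worst case.

These are worst-case results, and we report no numerical experiments. We do not know whether the term $O(n^5)$ can be lowered, or how much of the factor $5^n$ in the error bounds is seen on typical data. Tensors of higher order, and the non-minimal stochastic solutions that exist for $\alpha>1/2$, are not covered.
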